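# Convergence of Generated Posteriors under Discriminators of Finite Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a generative adversarial network (GAN) replaces the prior in a Bayesian inverse problem, error bounds for the posterior usually assume that the GAN has converged in a Wasserstein distance. Training only controls the distance defined by the discriminator, which can be far smaller. We show that this weaker distance also passes from prior to posterior. Take any class of Lipschitz discriminators that is closed under affine changes of the input and contains a nonaffine function. For smooth likelihoods, a prior error $\epsilon$ then gives a posterior error $O(\epsilon\log(1/\epsilon))$, measured by the same class. This covers fixed network architectures with a dense first layer and the max-sliced and projection robust Wasserstein distances. For these distances the logarithm is necessary for every nonconstant smooth likelihood, and our bound has the optimal worst-case leading constant up to an absolute factor.

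## 1. Introduction

Bayesian inversion combines a prior with observations to estimate the state and parameters of a physical system, together with their uncertainty [2]. Since each likelihood evaluation requires a forward solve, it is attractive to learn the prior and the forward model in advance. In the Markov Chain GAN (MCGAN) of Mücke, Sanderse, Bohté and Oosterlee [1], a generator produces states and parameters jointly, and sampling takes place in its latent space.

The method is justified by Theorem 2 of [1]. On a bounded domain and for Lipschitz likelihoods, the real and generated posteriors satisfy
$$W_1(P^r_{u|y},P^g_{u|y})\le C_1\epsilon_1+C_2\epsilon_2+C_3\epsilon_3. \tag{1}$$
Here $\epsilon_1$ bounds the Wasserstein-1 distance between the priors, and $\epsilon_2,\epsilon_3$ are $L^1$ and $L^2$ errors of the log-likelihood.

This bound builds on Sprungk [3], and the theory has since been extended in several ways. Garbuno-Iñigo et al. [4] treat locally Lipschitz likelihoods, measuring the prior error with a transport cost adapted to the likelihood. Cvetković and Lie [5] give upper and lower bounds that are explicit in the evidence. Hosseini and Huang [6] bound the posterior $W_1$ error of a generative prior by its $W_2$ error.

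These transport bounds need the priors to agree on all Lipschitz test functions. A Wasserstein GAN [7], however, is trained against one network architecture. Its loss can be small while $W_1$ remains large, and making $W_1$ small can require exponentially many samples in the dimension [8]. Indeed, the experiments in [1] monitor two moments, because $W_1$ cannot be computed there.

In this paper, we extend (1) from the class of all Lipschitz functions to every affine invariant discriminator class that contains a nonaffine function. The price is a smoothness condition on the likelihood and one logarithmic factor, and we show that neither can simply be dropped. The difficulty is that Bayes' rule multiplies a discriminator by the likelihood, and the product leaves the class. We write the product as a superposition of affinely transformed discriminators, in which each scale has a bounded cost. We know of no earlier nearly linear posterior bound of this kind, even for the max-sliced distance.

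Section 2 introduces the setting and reviews alternative approaches. Section 3 states the convergence theorem and its consequences, Section 4 gives the lower bounds, and Section 5 concludes. The main proofs are in the appendices.

## 2. Notation, Problem Setting, and Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $C$ for absolute constants that may change between lines. The second difference of a function is
$$\Delta_vf(u)=f(u+v)-2f(u)+f(u-v).$$
Distributions need not have densities, so the generator may have a low-dimensional latent space.

### 2.1. Problem Setting

Let $u$ be the combined vector of state and parameters. It lies in a Borel set $E\subset\mathbb R^d$ of diameter at most $D$. Let $P_0^r$ and $P_0^g$ be the real and generated priors on $E$. For fixed observations $y$, let $\Phi^r=e^{-l^r}$ and $\Phi^g=e^{-l^g}$ be measurable likelihoods with values in $(0,1]$. For $*\in\{r,g\}$, the evidence and the posterior are
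$$Q^*=\int\Phi^*\,\mathrm dP_0^*,\qquad P^*_{u|y}(\mathrm du)=\frac{\Phi^*(u)}{Q^*}P_0^*(\mathrm du).$$

We measure smoothness by Fourier moments, following Barron [10]. If $\Phi^r(u)=\int e^{i\xi\cdot u}M(\mathrm d\xi)$ on $E$ for a finite complex measure $M$, we put
$$B_j=\int(1+D|\xi|)^j\,|M|(\mathrm d\xi),\qquad j=1,2. \tag{2}$$
Both are finite whenever $\Phi^r$ extends to a smooth function on $\mathbb R^d$.

In MCGAN the state is part of $u$. Point sensors therefore define a linear observation operator $H$, however nonlinear the physics may be. For Gaussian noise with covariance $\Gamma$ and a standard Gaussian vector $Z$,
$$\Phi^r(u)=e^{-|\Gamma^{-1/2}(Hu-y)|^2/2}=\mathbb E\,e^{iZ\cdot\Gamma^{-1/2}(Hu-y)}.$$
Hence, for every $y$ and with $\|\cdot\|_F$ the Frobenius norm,
$$B_j\le\big(1+D\|\Gamma^{-1/2}H\|_F\big)^j,\qquad j=1,2. \tag{3}$$

### 2.2. Discriminator Classes

**Definition 1.** A *discriminator class* is a nonempty set $\mathcal F$ of real 1-Lipschitz functions on $\mathbb R^d$ that is affine invariant. This means that $u\mapsto f(Au+b)/L$ belongs to $\mathcal F$ whenever $f\in\mathcal F$, $A\in\mathbb R^{d\times d}$, $b\in\mathbb R^d$, $L>0$ and $L\ge\|A\|$. We write
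$$\|\tau\|_{\mathcal F}=\sup_{f\in\mathcal F}\Big|\int f\,\mathrm d\tau\Big|,\qquad d_{\mathcal F}(P_1,P_2)=\|P_1-P_2\|_{\mathcal F}.$$

**Definition 2.** The class has *width* $k\ge1$ if each $f\in\mathcal F$ satisfies $f=f\circ\Pi$ for an orthogonal projection $\Pi$ of rank $k$, which may depend on $f$. Its *nonlinearity* is
$$\beta=\sup\{|\Delta_vf(u)|/|v| : f\in\mathcal F,\ u\in\mathbb R^d,\ v\ne0\}\in[0,2].$$

Every class has width $d$, and $\beta>0$ exactly when some member is not affine. For distributions on $E$ we have $d_{\mathcal F}\le W_1\le D$. The main examples are as follows.

- **Networks.** Fix an architecture with a dense first layer of $k\le d$ units and an affine output layer. The 1-Lipschitz functions it represents form a class of width $k$. If it can represent a ReLU unit, then $\beta\ge1$.
- **One unit.** The class $\mathcal U=\{(w\cdot u+b)_+:|w|\le1,\ b\in\mathbb R\}$ has width one.
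- **Projections.** Let $\mathcal L_k$ contain all 1-Lipschitz functions that factor through an orthogonal projection of rank $k$. Then $d_{\mathcal L_k}$ is the largest $W_1$ distance between $k$-dimensional marginals, called the projection robust distance [11]. It is the max-sliced distance for $k=1$ and $W_1$ for $k=d$.

### 2.3. Alternative Approaches

*Passing through $W_1$.* Zhang et al. [9] show that a single-unit ReLU distance $\epsilon$ controls the bounded Lipschitz distance on a ball by $\epsilon^{2/(d+3)}$, up to logarithms. Together with (1), this gives convergence with an exponent that vanishes as $d$ grows.

*Enlarging the class.* With $N_y$ linear observations and a Lipschitz likelihood, the product of $\Phi^r$ and $f\in\mathcal L_k$ is a Lipschitz function of $k+N_y$ linear functionals. One can thus bound the posterior error in $d_{\mathcal L_k}$ by the prior error in $d_{\mathcal L_{k+N_y}}$. This brings back a high-dimensional transport distance: the two test cases of [1] have $N_y=100$ and $N_y=512$.

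## 3. MCGAN with a Finite Discriminator

### 3.1. Convergence of the Generated Posterior

**Theorem 1.** Let $\mathcal F$ be a discriminator class, let $0<\epsilon_1\le D$, and assume
$$d_{\mathcal F}(P_0^r,P_0^g)\le\epsilon_1,\qquad\int|\Phi^r-\Phi^g|\,\mathrm dP_0^g\le\epsilon_2.$$
Then
$$d_{\mathcal F}(P^r_{u|y},P^g_{u|y})\le\frac{K\epsilon_1+D\epsilon_2}{\max(Q^r,Q^g)} \tag{4}$$
in each of the following cases.

**(a)** $\mathcal F$ has width $k$ and nonlinearity $\beta>0$, $B_2<\infty$, and
$$K=C\Big(B_1\log\frac{eD}{\epsilon_1}+\frac{kB_2}{\beta}\Big).$$

**(b)** $\mathcal F=\mathcal L_k$ for some $k$, $B_1<\infty$, and $K=CB_1\log(eD/\epsilon_1)$.

**(c)** $\mathcal F=\mathcal L_d$, $\Phi^r$ is Lipschitz, and $K=1+D\operatorname{Lip}(\Phi^r)$.

We prove the theorem in Appendix A.

Part (c) is the Euclidean setting of (1), and its proof works for any metric. Since $|\Phi^r-\Phi^g|\le|l^r-l^g|$, the hypotheses of [1] imply ours. The $L^2$ error and the regularity of $\Phi^g$ are not needed, and only the larger evidence appears. This part is a routine sharpening, whose analogue for total variation is in [3, 5].

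Parts (a) and (b) are the new results. They say that a generator that fools a discriminator class before conditioning still fools it afterwards. The rate does not depend on the dimension or on the depth of the network. In (b), the constant does not depend on $k$ either. Measuring the conclusion in $d_{\mathcal F}$ is natural, since for a constant likelihood the posteriors equal the priors.

Boundedness can be replaced by a tail term.

**Corollary 1.** Let $E=\mathbb R^d$, let both priors have finite first moments, and let $\epsilon_1>0$ and $\epsilon_2$ bound the errors as above. Choose $R$ at least as large as $\int|u|\,\mathrm dP^*_{u|y}$ for both posteriors, and put
$$T=\int_{|u|>R}|u|\,\mathrm d(P_0^r+P_0^g),\qquad\epsilon=\epsilon_1+T.$$
If $\epsilon\le R$, then in cases (a) and (b),
$$d_{\mathcal F}(P^r_{u|y},P^g_{u|y})\le\frac{K\epsilon+2R\epsilon_2+5T}{\max(Q^r,Q^g)},$$
where $K$ and $B_j$ are evaluated with $R,\epsilon$ in place of $D,\epsilon_1$.

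For a fixed likelihood, uniformly sub-Gaussian norms $|u|$, and evidences bounded below, one can take $R$ of order $\sqrt{\log(1/\epsilon_1)}$. The prior then contributes $O(\epsilon_1\log^{3/2}(1/\epsilon_1))$.

### 3.2. Convergence of the Generated Prior

The hypothesis on $\epsilon_1$ can be related to the training loss. Let $P_n$ be the empirical distribution of $n$ independent samples from $P_0^r$, on the bounded set $E$. Put $r_n=\mathbb E\,d_{\mathcal F}(P_n,P_0^r)$. Two bounds are known:

- For $\mathcal L_1$, we have $r_n\le CD/\sqrt n$ in every dimension [12, Theorem 1.1].
- For a ReLU architecture with $p$ parameters and $L$ layers, we have $r_n\le CD\sqrt{pL\log p/n}$. This combines the pseudodimension bound $CpL\log p$ of [13] with the standard maximal inequality for VC-subgraph classes [14, Theorems 2.6.7 and 2.14.1].

**Corollary 2.** With probability at least $1-\delta$, Theorem 1 applies simultaneously to all generated priors on $E$ and all observations, with
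$$\epsilon_1=\min\Big\{D,\ d_{\mathcal F}(P_n,P_0^g)+r_n+D\sqrt{\log(1/\delta)/(2n)}\Big\}.$$

*Proof.* Changing one sample changes $d_{\mathcal F}(P_n,P_0^r)$ by at most $D/n$. Apply McDiarmid's inequality and the triangle inequality. ∎

For example, suppose that the max-sliced training loss is $O(n^{-1/2})$ and that $\Phi^g=\Phi^r$. Then the posterior law of every normalized linear functional has $W_1$ error $O(n^{-1/2}\log n)$, uniformly over the functionals. A leak location and the pressure at a grid point are such functionals.

## 4. Sharpness Results

We now show that the logarithm, the constant and the hypotheses are needed. Throughout this section, $d\ge2$ and $\Phi^r=\Phi^g=\Phi$. The proofs are in Appendix B.

### 4.1. The Logarithmic Factor

**Theorem 2.**

**(a)** Let $E$ be a closed ball, and let $\mathcal F$ be $\mathcal U$ or $\mathcal L_k$ with $k<d$. For every nonconstant likelihood $\Phi\in C^2(E)$, there is $c>0$ such that, for all small $\epsilon$, some priors satisfy
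$$Q^r,Q^g\ge c,\qquad d_{\mathcal F}(P_0^r,P_0^g)\le\epsilon,\qquad d_{\mathcal F}(P^r_{u|y},P^g_{u|y})\ge c\,\epsilon\log(1/\epsilon).$$

**(b)** Let $E$ be the centered ball of radius $2$, and let $k<d$, $\lambda\ge2$ and $0<q\le1/2$. There is a smooth likelihood with $B_1\le1+2\lambda$ such that, for all small $\epsilon$, some priors satisfy
$$Q^r,Q^g\in[q,2q],\qquad d_{\mathcal L_k}(P_0^r,P_0^g)\le\epsilon,\qquad d_{\mathcal L_k}(P^r_{u|y},P^g_{u|y})\ge\frac{\lambda}{Cq}\,\epsilon\log(1/\epsilon).$$
The constant $C$ is absolute. The threshold for $\epsilon$ may depend on $k,\lambda,q$.

In particular, Bayes' rule with a nonconstant Gaussian likelihood is not Lipschitz in the max-sliced distance. Part (b) shows that the factor $B_1/\max(Q^r,Q^g)$ in front of the logarithm is of optimal order as $\epsilon\to0$.

### 4.2. The Hypotheses

**Proposition 1.** Let $E$ be the closed unit ball.

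**(a)** Suppose that $\beta=0$, that $\mathcal F$ contains a nonconstant function, and that $\Phi(v)\ne\Phi(-v)$ for some $v\in E$. Then two priors at $d_{\mathcal F}$-distance zero can have posteriors at positive distance.

**(b)** For every $n$, there are a 1-Lipschitz likelihood and priors with $Q^r=Q^g=1/2$ such that
$$d_{\mathcal L_1}(P_0^r,P_0^g)\le Cn^{-1/2},\qquad d_{\mathcal L_1}(P^r_{u|y},P^g_{u|y})\ge c_dn^{-1/d},$$
where $c_d>0$ depends only on $d$.

Thus, under the Lipschitz assumption of [1] alone, no uniform max-sliced bound has an exponent above $2/d$.

### 4.3. Summary of Results

For a nonconstant smooth likelihood on a ball, the worst posterior error caused by a prior error $\epsilon$ is as follows.

| Discriminator class | Posterior error |
|---|---|
| All 1-Lipschitz functions | $O(\epsilon)$, as in [1, 3] |
| Any class with $\beta>0$ | $O(\epsilon\log(1/\epsilon))$ |
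| $\mathcal L_k$ with $k<d$, or one ReLU unit | $\Theta(\epsilon\log(1/\epsilon))$ |
| Affine functions | Need not tend to zero |

## 5. Conclusion

We have shown that the MCGAN posterior inherits the accuracy of the prior in the distance defined by the discriminator, up to a logarithm that cannot be removed in general. The assumption of Wasserstein convergence can therefore be replaced by the training loss and a sampling term of parametric order.

Some limitations remain. Convolutional first layers, such as those in the experiments of [1], are not affine invariant. The loss $d_{\mathcal F}$ is a supremum over the class, which numerical training may underestimate, and we have not analyzed the mixing of the Markov chain. We also do not know whether the factor $k$ in the lower-order term of Theorem 1(a) is necessary.

## Appendix A. Proof of Theorem 1 and Corollary 1

We control a test function by writing it as a signed mixture of discriminators, a principle used in [9]. Our mixture comes from a form of Radon inversion for a product of two functions, related to the ridgelet formulas of [15].

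### A.1. A Reproducing Formula

We use the convention $\hat w(\eta)=\int w(t)e^{-i\eta t}\mathrm dt$.

**Lemma A.1.** Let $\lambda\ge0$ and $\Lambda=1+\lambda$. There is a smooth $\psi:\mathbb R\to\mathbb C$ with $\int\psi=0$ and
$$\|\psi^{(j)}\|_\infty+\int(1+|s|)|\psi^{(j)}(s)|\,\mathrm ds\le C\Lambda^{j+1},\qquad j=0,1,2, \tag{A.1}$$
that has the following property. Let $g:\mathbb R\to\mathbb C$ be bounded and Lipschitz with a bounded primitive $G$. For $|t|\le1$, put $I(a)=\int\psi(s)g(a(t-s))\,\mathrm ds$. Then
$$g(0)e^{i\lambda t}=\int_{\mathbb R}I(a)\frac{\mathrm da}{|a|},\qquad|I(a)|\le C\min\Big\{\Lambda\operatorname{Lip}(g)|a|,\ \frac{\Lambda^2\|G\|_\infty}{|a|}\Big\}. \tag{A.2}$$

*Proof.* Fix $\chi_0\in C_c^\infty(-2,2)$ equal to one on $[-1,1]$. Put $w_0(t)=\chi_0(t)e^{i\lambda t}$ and $w=w_0-w_0(\cdot-4)$, so that $w(t)=e^{i\lambda t}$ on $[-1,1]$. Define $\psi$ by
$$2\pi\hat\psi(\eta)=|\eta|\hat w(\eta)=|\eta|(1-e^{-4i\eta})\hat\chi_0(\eta-\lambda).$$

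The function $|\eta|(1-e^{-4i\eta})$ is $C^1$. It and its first two weak derivatives are bounded by $C(1+|\eta|)$. Hence, for $j\le2$, the function $\eta^j\hat\psi$ and its first two weak derivatives are bounded by $C\Lambda^{j+1}(1+|\eta-\lambda|)^{-2}$. Fourier inversion gives the supremum bound in (A.1). Plancherel's theorem gives $\|(1+s^2)\psi^{(j)}\|_2\le C\Lambda^{j+1}$, and Cauchy–Schwarz then gives the integral bound. Also, $\int\psi=\hat\psi(0)=0$.

The two bounds on $I(a)$ follow by subtracting $g(0)$ and by integrating by parts, respectively. In particular, the integral in (A.2) converges absolutely.

We evaluate it by Frullani's argument. Put $g_e(b)=g(b)+g(-b)$ and $r=|t-s|>0$. Then
$$\int_{\delta<|a|<L}\big[g(a(t-s))-g(a)\big]\frac{\mathrm da}{|a|}=\int_L^{Lr}g_e(b)\frac{\mathrm db}b-\int_\delta^{\delta r}g_e(b)\frac{\mathrm db}b.$$
This is bounded in modulus by $4\|g\|_\infty|\log r|$, which is integrable against $|\psi(s)|\,\mathrm ds$. As $L\to\infty$, the first term tends to zero by integration by parts. As $\delta\to0$, the second integral tends to $2g(0)\log r$. Since $\int\psi=0$, dominated convergence gives
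$$\int I(a)\frac{\mathrm da}{|a|}=g(0)h(t),\qquad h(t)=-2\int\psi(s)\log|t-s|\,\mathrm ds.$$
The function $h$ does not depend on $g$. Choosing $g(b)=e^{ib}$ shows that $h(t)=\int e^{iat}\hat\psi(a)\,\mathrm da/|a|=w(t)$. ∎

### A.2. Multiplication by a Plane Wave

In this subsection, $\tau$ is a difference of two probability distributions on the closed unit ball, with $\|\tau\|_{\mathcal F}\le\epsilon$ and $0<\epsilon\le1$. Affine invariance gives
$$\Big|\int f(Au+b)\,\tau(\mathrm du)\Big|\le\|A\|\epsilon,\qquad f\in\mathcal F. \tag{A.3}$$
Fix $\xi=\lambda\theta$ with $\lambda\ge0$ and $|\theta|=1$. Put $\Lambda=1+\lambda$ and $\ell=\log(e/\epsilon)$, and take $\psi$ from Lemma A.1.

**Lemma A.2.** For $f\in\mathcal F$ and $v\in\mathbb R^d$,
$$\Big|\int\Delta_vf(u)\,e^{i\xi\cdot u}\,\mathrm d\tau\Big|\le C\epsilon(\Lambda\ell+\Lambda^2|v|). \tag{A.4}$$
If $\beta>0$, then for all $x,\eta\in\mathbb R^d$,
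$$\Big|\int e^{(x+i\eta)\cdot u}\,\mathrm d\tau\Big|\le\frac{C\epsilon}\beta(1+|x|+|\eta|)^2e^{|x|}. \tag{A.5}$$

*Proof.* We may assume $v\neq0$. The function $g_u(b)=\Delta_vf(u+bv)$ is bounded and $4|v|$-Lipschitz. It has the primitive
$$b\mapsto\int_b^{b+1}\big[f(u+sv)-f(u+(s-1)v)\big]\mathrm ds,$$
which is bounded by $|v|$. Apply (A.2) with $t=\theta\cdot u$. The bounds there are uniform in $u$, so Fubini's theorem shows that the integral in (A.4) equals $\int\mathcal I(a)\,\mathrm da/|a|$, where
$$\mathcal I(a)=\iint\psi(s)g_u(a(\theta\cdot u-s))\,\mathrm ds\,\tau(\mathrm du),\qquad|\mathcal I(a)|\le C\Lambda|a||v|.$$

Shifting $s$ by $\pm1/a$ moves the second difference onto $\psi$:
$$\mathcal I(a)=\int\Delta_{1/a}\psi(s)\int f\big(u+a(\theta\cdot u-s)v\big)\,\tau(\mathrm du)\,\mathrm ds.$$
These integrals converge absolutely by (A.1). The argument of $f$ is affine in $u$, with linear part $\mathrm{Id}+av\theta^T$. Moreover, $\|\Delta_h\psi\|_1\le\min\{4\|\psi\|_1,h^2\|\psi''\|_1\}$. Hence (A.3) gives
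$$|\mathcal I(a)|\le C\Lambda\min\{1,\Lambda^2/a^2\}\,\epsilon\,(1+|a||v|).$$

We split the $a$-integral into three ranges.

- For $|a||v|\le\epsilon$, the first bound contributes at most $C\Lambda\epsilon$.
- For $\epsilon<|a||v|\le1$, the second bound contributes at most $C\Lambda\epsilon\log(1/\epsilon)$.
- For $|a||v|>1$, it contributes at most $C\Lambda\epsilon|v|\int\min\{1,\Lambda^2/a^2\}\,\mathrm da\le C\Lambda^2\epsilon|v|$.

This proves (A.4).

For (A.5), choose $f$, $u_0$ and $v\ne0$ with $|\Delta_vf(u_0)|\ge\beta|v|/2$. Repeat the computation with the fixed function $g_{u_0}$ in place of $g_u$. The linear part is now $av\theta^T$, so
$$|\Delta_vf(u_0)|\,\Big|\int e^{i\xi\cdot u}\mathrm d\tau\Big|\le C\Lambda\epsilon|v|\int\min\{1,\Lambda^2/a^2\}\,\mathrm da\le C\Lambda^2\epsilon|v|.$$
Since $\xi$ was arbitrary, (A.5) holds for $x=0$. For $x\ne0$, consider
$$\Psi(z)=\frac{e^{-z}}{(1+|\eta|+z)^2}\int e^{(zx/|x|+i\eta)\cdot u}\,\mathrm d\tau.$$
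This function is bounded and holomorphic on $\operatorname{Re}z\ge0$. By the case $x=0$, it is bounded by $C\epsilon/\beta$ on the imaginary axis. The Phragmén–Lindelöf principle gives the same bound at $z=|x|$, which is (A.5). ∎

**Lemma A.3.** Let $f\in\mathcal F$ and $\kappa\in\mathbb R$ with $|f(0)-\kappa|\le1$. Then
$$\Big|\int(f-\kappa)e^{i\xi\cdot u}\,\mathrm d\tau\Big|\le\begin{cases}C\epsilon(\Lambda\ell+k\Lambda^2/\beta)&\text{if $\mathcal F$ has width $k$ and $\beta>0$,}\\ C\epsilon\Lambda\ell&\text{if }\mathcal F=\mathcal L_k.\end{cases}$$

*Proof.* Write $f=f\circ\Pi$ with $\Pi$ of rank $k$.

*General class.* Let $Z,Z'$ be independent standard Gaussian vectors in the range of $\Pi$, and put $\bar f(u)=\mathbb Ef(u+\sqrt kZ)$. By symmetry, $\bar f-f=\frac12\mathbb E\Delta_{\sqrt kZ}f$. Since $\mathbb E|\sqrt kZ|\le k$, (A.4) gives
$$\Big|\int(f-\bar f)e^{i\xi\cdot u}\mathrm d\tau\Big|\le C\epsilon(\Lambda\ell+k\Lambda^2).$$

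Shifting the Gaussian density gives
$$\bar f(u)-\kappa=\mathbb E\Big[(f(\sqrt kZ)-\kappa)\,e^{Z\cdot u/\sqrt k-|\Pi u|^2/(2k)}\Big]=\mathbb E\Big[(f(\sqrt kZ)-\kappa)\,e^{(Z+iZ')\cdot u/\sqrt k}\Big].$$
Put $\zeta=|Z|/\sqrt k$ and $\zeta'=|Z'|/\sqrt k$. Then $|f(\sqrt kZ)-\kappa|\le1+k\zeta$, and Jensen's inequality gives $\mathbb Ee^{\zeta^2/4}\le\sqrt2$. By (A.5),
$$\Big|\int(\bar f-\kappa)e^{i\xi\cdot u}\mathrm d\tau\Big|\le\frac{C\epsilon}\beta\,\mathbb E\big[(1+k\zeta)(\Lambda+\zeta+\zeta')^2e^\zeta\big]\le\frac{C\epsilon k\Lambda^2}\beta.$$
Adding the two estimates and using $\beta\le2$ proves the first bound.

*The class $\mathcal L_k$.* On the unit ball, $|f-\kappa|\le2$, so the integral is at most $4$ in modulus. We may therefore assume $\Lambda\le1/\epsilon$.

Put $m(u)=(3-|\Pi u|)_+$ and $\tilde f=\max\{-m,\min\{m,f-\kappa\}\}$. This is a 1-Lipschitz function of $\Pi u$. It equals $f-\kappa$ on the unit ball, is bounded by $3$, and vanishes when $|\Pi u|\ge3$.

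Choose a unit vector $v$ in the range of $\Pi$. Apply (A.2) to $b\mapsto\tilde f(u+bv)$, which is supported in an interval of length at most $6$. The integral to be bounded becomes $\int(\int F_a\,\mathrm d\tau)\,\mathrm da/|a|$, where
$$F_a(u)=\int\psi(s)\tilde f\big(u+a(\theta\cdot u-s)v\big)\mathrm ds=\int\psi(\theta\cdot u-s)\tilde f(u+asv)\,\mathrm ds.$$

By the first expression, $F_a$ factors through the linear map $\Pi(\mathrm{Id}+av\theta^T)$, of rank at most $k$. It therefore factors through an orthogonal projection of rank $k$.

When either expression is compared at two points, the integrands vanish outside a set of $s$ of measure at most $12/|a|$. The two expressions thus give, respectively,
$$\operatorname{Lip}(F_a)\le(1+|a|)\min\Big\{\|\psi\|_1,\frac{12\|\psi\|_\infty}{|a|}\Big\}\le C\Lambda,$$
$$\operatorname{Lip}(F_a)\le\frac{12}{|a|}\big(3\|\psi'\|_\infty+\|\psi\|_\infty\big)\le\frac{C\Lambda^2}{|a|}.$$
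Also, $|F_a|\le C\Lambda|a|$ on the unit ball, by (A.2). Applying $\|\tau\|_{\mathcal L_k}\le\epsilon$ to the real and imaginary parts, we obtain
$$\int\Big|\int F_a\,\mathrm d\tau\Big|\frac{\mathrm da}{|a|}\le C\Lambda\int\min\Big\{|a|,\epsilon,\frac{\epsilon\Lambda}{|a|}\Big\}\frac{\mathrm da}{|a|}\le C\Lambda\epsilon\Big(2+\log\frac\Lambda\epsilon\Big)\le C\Lambda\epsilon\ell.\qquad∎$$

### A.3. From Priors to Posteriors

*Proof of Theorem 1.* Translations preserve $d_{\mathcal F}$, and a dilation multiplies it by the dilation factor. Neither changes $B_j$. We may therefore assume $0\in E$ and $D=1$.

Fix $f\in\mathcal F$, and let $f^r,f^g$ be its two posterior means. Put $\tau=P_0^r-P_0^g$. For any $\kappa$,
$$Q^r(f^r-\kappa)-Q^g(f^g-\kappa)=\int(f-\kappa)\Phi^r\,\mathrm d\tau+\int(f-\kappa)(\Phi^r-\Phi^g)\,\mathrm dP_0^g. \tag{A.6}$$
Choose $\kappa=f^g$ if $Q^r\ge Q^g$, and $\kappa=f^r$ otherwise. The left side becomes $\max(Q^r,Q^g)(f^r-f^g)$. Moreover, $|f-\kappa|\le1$ on $E$, so the last integral is at most $\epsilon_2$ in modulus.

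In cases (a) and (b), insert $\Phi^r=\int e^{i\xi\cdot u}M(\mathrm d\xi)$ into the first integral. Integrating Lemma A.3 against $|M|$ bounds it by $K\epsilon_1$. In case (c), the function $(f-\kappa)\Phi^r$ is $(1+\operatorname{Lip}(\Phi^r))$-Lipschitz on $E$, and it extends to $\mathbb R^d$ with the same constant. This again gives $K\epsilon_1$. Taking the supremum over $f$ proves (4). ∎

*Proof of Corollary 1.* Use (A.6) with the same choice of $\kappa$. Now $|f(0)-\kappa|\le R$, so $|f(u)-\kappa|\le|u|+R$. The last integral is at most $2R\epsilon_2+2T$ in modulus.

Form $\tau'$ by moving the mass of both priors in $\{|u|>R\}$ to the origin. Then $\|\tau'\|_{\mathcal F}\le\epsilon_1+T$ and $|\int(f-\kappa)\Phi^r\,\mathrm d(\tau-\tau')|\le3T$. Lemma A.3, rescaled to the ball of radius $R$ and integrated against $|M|$, gives $|\int(f-\kappa)\Phi^r\,\mathrm d\tau'|\le K\epsilon$. ∎

## Appendix B. Proof of Theorem 2 and Proposition 1

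We superpose perturbations at many scales, in the spirit of Ornstein's non-inequality [16]. A single discriminator detects only boundedly many of them. After multiplication by the likelihood, one discriminator detects them all. For a ReLU unit, the obstruction is related to the rigidity of the singularities of shallow networks [17].

Fix an even $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1$ and $\chi=1$ on $[-1/2,1/2]$. For $\lambda\ge1$, put $\phi(t)=\chi(t)\sin(\lambda t)$. For $k<d$, we regard
$$\Omega=\{(x,t)\in\mathbb R^k\times\mathbb R:|x|\le1,\ |t|\le1\}$$
as a subset of $\mathbb R^d$.

**Lemma B.1.** Let $\mathcal F=\mathcal L_k$, or let $\mathcal F=\mathcal U$ and $k=\lambda=1$. Let $\Phi\in C^2(\Omega)$ satisfy $\int\Phi(x,t)\phi(t)\,\mathrm dt\ge\gamma>0$ for all $|x|\le1$. For all large $N$, there are $f\in\mathcal F$ and a signed measure $\sigma$ on $\Omega$ of total mass zero such that
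$$|\sigma|(\Omega)\le N^6,\qquad\|\sigma\|_{\mathcal F}\le C_0,\qquad\int(f-\kappa)\Phi\,\mathrm d\sigma\ge\frac{\gamma\lambda}4\log N$$
whenever $|\kappa|\le\sup_\Omega|f|$. The constant $C_0$ is absolute.

*Proof for $\mathcal L_k$.* The symbols $O$ and $o$ refer to $N\to\infty$ and may depend on $k,\lambda,\Phi$.

*Step 1: a sum over scales.* The function $\hat\phi$ is odd, and $|\hat\phi(\eta)|+|\hat\phi'(\eta)|\le C(1+|\eta-\lambda|)^{-3}$ for $\eta\ge0$. Since $\hat\phi(0)=0$ and $\lambda\le(1+\eta)(1+|\eta-\lambda|)$, it follows that $\lambda|\hat\phi(\eta)|/\eta\le C(1+|\eta-\lambda|)^{-2}$.

On an interval of length $1/\lambda$, a $C^1$ function $h$ is bounded by $\lambda\int|h|+\int|h'|$. Applying this to $h(s)=\hat\phi(e^s\eta)$ and summing gives
$$S:=\sup_{\eta\in\mathbb R}\sum_{j\in\mathbb Z}|\hat\phi(e^{j/\lambda}\eta)|\le\lambda\int_0^\infty|\hat\phi(\eta)|\frac{\mathrm d\eta}\eta+\int_0^\infty|\hat\phi'(\eta)|\,\mathrm d\eta\le C. \tag{B.1}$$

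*Step 2: the measure.* Put $J=\lfloor\lambda\log N\rfloor$ and $\omega_j=N^4e^{j/\lambda}\in[N^4,N^5]$ for $1\le j\le J$. Divide $(1/2,1)$ into equal intervals $I_1,\dots,I_J$. Choose smooth radial probability densities $a_j$ on $\mathbb R^k$, supported in $\{|x|\in I_j\}$, with $\|a_j\|_{C^1}=O(J^2)$. With $e_x=x/|x|$, define
$$V_j(x,t)=\phi(t)a_j(x)\cos(\omega_j|x|)e_x,\qquad V=\sum_jV_j,\qquad\sigma=-\operatorname{div}_xV\,\mathrm dx\,\mathrm dt.$$
Then $\sigma$ has mass zero and total variation $O(J^2N^5)$. For Lipschitz $F$, we have $\int F\,\mathrm d\sigma=\int\nabla_xF\cdot V$.

*Step 3: the test function.* Let
$$f(x)=\int_0^{|x|}\sum_j\mathbf 1_{I_j}(r)\cos(\omega_jr)\,\mathrm dr.$$
Then $f\in\mathcal L_k$ and $\sup|f|\le2J/N^4$. Since $\int|V|\le2J$, the term containing $(f-\kappa)\nabla_x\Phi$ is $o(1)$. Therefore
$$\int(f-\kappa)\Phi\,\mathrm d\sigma\ge\gamma\sum_j\int a_j(x)\cos^2(\omega_j|x|)\,\mathrm dx-o(1)\ge\frac{\gamma J}2-o(1).$$
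Here we used $\int a_j\cos(2\omega_j|x|)\,\mathrm dx=O(J^2/N^4)$, which follows by radial integration by parts.

*Step 4: the norm.* Let $F\in\mathcal L_k$. Its restriction to $\mathbb R^{k+1}$ is constant along some unit vector $\nu=(\nu_x,\nu_t)$. By mollification, we may assume that this restriction is smooth. Then $|\nabla_xF|\le1$, and $\nabla_xF$ is constant along $\nu$. The estimates below are uniform in $F$.

Suppose first that $|\nu_x|\le N^{-3}$, and put $b=\nu_x/\nu_t$. Since $\nabla_xF(x+tb,t)=\nabla_xF(x,0)$,
$$\Big|\int F\,\mathrm d\sigma\Big|\le\int\Big|\int V(x+tb,t)\,\mathrm dt\Big|\,\mathrm dx.$$
Only $1/4\le|x|\le2$ contributes. There, $|x+tb|=|x|+tb\cdot e_x+O(N^{-6})$, so
$$V(x+tb,t)=\phi(t)\sum_ja_j(x)\cos\big(\omega_j|x|+t\omega_jb\cdot e_x\big)e_x+O(J^3/N).$$
Under each density $a_j$, the direction $e_x$ has the law of a uniform unit vector $\Theta\in\mathbb R^k$. By (B.1),
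$$\Big|\int F\,\mathrm d\sigma\Big|\le\mathbb E\sum_j|\hat\phi(\omega_jb\cdot\Theta)|+o(1)\le S+o(1).$$

Suppose next that $|\nu_x|>N^{-3}$. Put
$$p(x)=\nu_x\cdot e_x,\qquad\delta=|\nu_x|N^{-1/4},\qquad X_j=\phi\,a_j\,e_x\,\frac p{p^2+\delta^2}.$$
Since $\partial_\nu|x|=p$,
$$V_j=\frac{\partial_\nu\big(X_j\sin(\omega_j|x|)\big)}{\omega_j}-\frac{\sin(\omega_j|x|)}{\omega_j}\partial_\nu X_j+\frac{\delta^2}{p^2+\delta^2}V_j.$$

- The first term integrates to zero against $\nabla_xF$.
- The second has $L^1$ norm $O(J^2N^{-1/2})$, because $|\partial_\nu X_j|=O(J^2)(\delta^{-1}+|\nu_x|\delta^{-2})=O(J^2N^{7/2})$.
- The third has $L^1$ norm at most $2\,\mathbb E[(1+N^{1/2}\Theta_1^2)^{-1}]=O(N^{-1/4})$. Indeed, $|\Theta_1|=1$ when $k=1$, and $\Theta_1$ has a bounded density near zero when $k\ge2$.

Summing over $j$ gives $\int F\,\mathrm d\sigma=o(1)$. Together, the two cases give $\|\sigma\|_{\mathcal L_k}\le S+1$ for large $N$. ∎

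*Proof for $\mathcal U$.* Put $J=\lceil\log N\rceil$, $f=x_+$, and
$$\sigma=\sum_{j=1}^J2^j(\delta_{2^{-j}}-2\delta_0+\delta_{-2^{-j}})(\mathrm dx)\,\phi(t)\,\mathrm dt.$$
Its total variation is at most $C2^J$. For $F=(w_1x+w_2t+b)_+$ with $|w|\le1$,
$$\int F\,\mathrm d\sigma=\sum_j\int\big(|w_1|-2^j|w_2t+b|\big)_+\phi(t)\,\mathrm dt.$$
Since $\int\phi=0$, this vanishes if $w_2=0$. Otherwise, put $s_j=2^j|w_2|$. The $j$th tent function is $s_j$-Lipschitz, bounded by one, and supported in an interval of length at most $2/s_j$. Its integral against $\phi$ is thus at most $C\min\{s_j,1/s_j\}$ in modulus, and the sum is bounded by an absolute constant.

Finally, $\int f\Phi\,\mathrm d\sigma=\sum_j\int\Phi(2^{-j},t)\phi(t)\,\mathrm dt\ge\gamma J$, while $|\int\Phi\,\mathrm d\sigma|\le C\|\Phi\|_{C^2}\sum_j2^{-j}$. As $|\kappa|\le1$, the claim follows for large $N$. ∎

*Proof of Theorem 2.* Suppose that Lemma B.1 applies and that $\Omega\subset E$. Take $N=\epsilon^{-1/7}$ and $\alpha=\epsilon/C_0$. Then $m=\alpha\sigma_+(\Omega)=\alpha\sigma_-(\Omega)$ tends to zero. For a point $u_*\in\Omega$, define
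$$P_0^r=(1-m)\delta_{u_*}+\alpha\sigma_+,\qquad P_0^g=(1-m)\delta_{u_*}+\alpha\sigma_-.$$
These priors are within $\epsilon$ in $d_{\mathcal F}$, and both evidences tend to $\Phi(u_*)$. By (A.6),
$$d_{\mathcal F}(P^r_{u|y},P^g_{u|y})\ge\frac{\gamma\lambda\,\epsilon\log(1/\epsilon)}{28\,C_0\max(Q^r,Q^g)}. \tag{B.2}$$

For (a), choose an interior point at which $\nabla\Phi\ne0$. After a translation, a rotation and a dilation, we have $\Omega\subset E$ and $\partial_t\Phi>0$ on $\Omega$. This multiplies all distances by one fixed factor. For $\lambda=1$,
$$\int\Phi(x,t)\phi(t)\,\mathrm dt=\int_0^1\big(\Phi(x,t)-\Phi(x,-t)\big)\phi(t)\,\mathrm dt$$
has a positive minimum over $|x|\le1$. Thus (B.2) applies.

For (b), take
$$\Phi=q+\tfrac12(1-q)(1+\sin\lambda t),\qquad u_*=\big(0,-\pi/(2\lambda)\big).$$
Then $q\le\Phi\le1$ and $\Phi(u_*)=q$. Since $D=4$, we have $B_1\le1+2\lambda$. Moreover,
$$\int\Phi\phi\,\mathrm dt\ge\frac14\int_{-1/2}^{1/2}\sin^2(\lambda t)\,\mathrm dt\ge\frac1{16}.$$
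Hence (B.2) holds with $\gamma=1/16$. ∎

*Proof of Proposition 1.* For (a), the priors $\delta_0$ and $(\delta_v+\delta_{-v})/2$ agree on all affine functions. Their posterior means differ by a nonzero multiple of $v$. By affine invariance, some member of $\mathcal F$ detects this difference.

For (b), let $P_0^r$ be uniform on the unit ball. By the bound from [12] quoted in Section 3.2, some distribution on $n$ points of the ball is within $C/\sqrt n$ of it in $d_{\mathcal L_1}$. Let $P_0^g$ be the average of this distribution and its reflection through the origin. It satisfies the same bound, and its support $A$ is symmetric and has at most $2n$ points.

Put $\Phi(u)=\frac12+\frac18u_1\operatorname{dist}(u,A)$. This function is 1-Lipschitz on the ball and takes values in $[1/4,3/4]$. By symmetry, both evidences equal $1/2$. The generated posterior mean of $u_1$ is zero, while the real one is $\frac14\int u_1^2\operatorname{dist}(u,A)\,\mathrm dP_0^r$.

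We have $\int u_1^2\,\mathrm dP_0^r=1/(d+2)$ and $P_0^r(\operatorname{dist}(\cdot,A)\le r)\le2nr^d$. With $r=(4n(d+2))^{-1/d}$, the real posterior mean is therefore at least $r/(8(d+2))$. ∎
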